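\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Orb}{\mathcal{O}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}

\title{Singular Virtual Holonomic Constraints:\\
Orbital Stabilization without Leaving the Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When all actuators of a frictionless mechanical system are spent on a regular virtual holonomic constraint (VHC), the remaining dynamics are unforced, and an oscillation cannot be stabilized while the constraint is kept. We show that singular VHCs can escape this limitation, in any degree of underactuation. A nondegenerate singularity on a periodic trajectory is either a node, which supplies a free parameter that does not affect the constraint, or a saddle, which imposes a condition. When all singularities are nondegenerate, we give necessary and sufficient conditions for two local properties. The first is orbital stabilization by a continuous static feedback that keeps the constraint exactly, for constrained initial states near regular points of the orbit. The second is exact tracking of all small smooth references under small smooth external forces. An oscillation on a regular VHC has neither property. Our main theorem concerns analytic oscillations of analytic systems along simple arcs nowhere tangent to the actuated directions. Such an oscillation can be stabilized on some VHC with a dense set of regular times if and only if its transverse linearization is controllable and an explicit twist condition holds at one point. The VHC is constructed explicitly and has both properties.
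\end{abstract}

\section{Introduction}

This paper concerns frictionless mechanical systems
\begin{equation}\label{eq:sys}
M(q)\ddot q+C(q,\dot q)\dot q+G(q)=B(q)u
\end{equation}
with coordinates $q\in\R^n$ and inputs $u\in\R^m$. The degree of underactuation $k=n-m\ge1$ is arbitrary. We assume that $M$ is positive definite, $C$ is linear in $\dot q$, $B$ has rank $m$, and all coefficients are $C^\infty$. A \emph{trajectory} is a solution with $q\in C^2$ and $u\in C^0$.

Fix a $T$-periodic trajectory $q_*,u_*$ whose state $x_*=(q_*,\dot q_*)$ is a $C^1$ embedding of $\R/T\mathbb{Z}$, with image $\Orb$. We call it an \emph{oscillation} if it runs back and forth along a simple arc: $q_*(-t)=q_*(t)$, the map $q_*$ is injective on $[0,T/2]$, and $\dot q_*\ne0$ on $(0,T/2)$.

By a \emph{virtual holonomic constraint} (VHC) for $q_*$ we mean a relation $h(q)=0$, where $h$ is a smooth $\R^m$-valued map defined near the path, $\rank dh=m$, and $h(q_*(t))\equiv0$. There are thus as many equations as actuators. The constraint manifold and the decoupling matrix are
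\[
\Gamma=\{(q,\dot q): h(q)=0,\ dh(q)\dot q=0\},\qquad A=dh\,M^{-1}B .
\]
A time $t$, and the point $x_*(t)$, are \emph{regular} if $A(q_*(t))$ is invertible. Otherwise we speak of a \emph{crossing}. A VHC without crossings is called regular.

VHCs are used in two ways. In~\cite{Shiriaev} they serve to plan an orbit, which is then stabilized by a feedback that does not preserve $\Gamma$. In~\cite{Maggiore} the set $\Gamma$ is required to be controlled invariant, and the feedback is designed to enforce it. Mohammadi, Maggiore and Consolini~\cite{Mohammadi} posed the problem of enforcing the constraint and stabilizing the orbit at the same time. They observed that the dynamics on a regular VHC have no input left, and for $k=1$ they solved a modified problem in which the constraint moves with the state of a compensator. Other designs use impulses that take the state off $\Gamma$~\cite{Kant}, or rely on impacts~\cite{Westervelt}. We study the problem with a fixed constraint and a continuous input.

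\begin{defn}\label{def:stab}
The trajectory $q_*$ is \emph{stabilizable on the constraint} $h=0$ if there is a continuous feedback $u(x)$, defined near $\Orb$ and satisfying $u(x_*(t))=u_*(t)$, under which $\Orb$ is asymptotically stable and the following holds. Every regular point of $\Orb$ has a neighborhood $V\subset\R^{2n}$ and a constant $L$ such that
\begin{itemize}
\item all solutions starting in $V$ satisfy $\dist(x(t),\Orb)\le Le^{-t/L}\dist(x(0),\Orb)$ for $t\ge0$;
\item all solutions starting in $V\cap\Gamma$ remain in $\Gamma$ for $t\ge0$.
\end{itemize}
\end{defn}

These solutions must keep the constraint during all subsequent crossings. The restriction on the initial point is unavoidable: arbitrarily near the crossings considered below there are states of $\Gamma$ at which no input keeps the constraint.

Our starting point is the work of Surov~\cite{Surov}. Building on~\cite{SurovGusev}, he showed for $k=1$ that a class of trajectories with crossings lies on no controlled invariant VHC. He stabilized one of them, the tic-toc maneuver of a planar aircraft, by transverse linearization with a numerical controllability test. In his solutions the amplitudes on the two sides of the singularity are independent. We use this freedom as a control input.

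Multiple solutions at a singular point are known in output tracking~\cite{Hirschorn,Crouch}, where they are analyzed locally through singular differential equations. Our Proposition~\ref{prop:cross} is a version of that analysis with parameters. The controllers of~\cite{Tomlin} and of the recent paper~\cite{Borisevich} pass through singularities at the price of a tracking error. To our knowledge, repeated crossings have not previously been used to control the internal dynamics while the output is held exactly.

The main result is Theorem~\ref{thm:main}. Among analytic oscillations nowhere tangent to the actuated directions, it characterizes those that can be stabilized on some VHC with a dense set of regular times. Every such VHC has crossings.

Section~\ref{sec:example} presents an aircraft with two passive degrees of freedom that can be steered over arbitrary distances on a fixed constraint. Section~\ref{sec:singular} gives criteria for stabilizability and for robust feasibility of a given VHC with nondegenerate crossings. Section~\ref{sec:exist} proves the main theorem. Section~\ref{sec:apps} applies the results, Section~\ref{sec:disc} compares the notions of feasibility, and Section~\ref{sec:concl} concludes.

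\subsection*{Notation}
\begin{itemize}
\item We write \eqref{eq:sys} as $\ddot q=a(q,\dot q)+b(q)u$, where $b=M^{-1}B$. The column space $\im b$ consists of the \emph{actuated directions}. Since $a$ is even in $\dot q$, time reversal maps trajectories to trajectories.
\item Variables used as subscripts denote partial derivatives.
\item Along $q_*$ we put $H=dh(q_*)$ and $\nabla b=\dot b-\tfrac12a_{\dot q}\,b$. For an Euler--Lagrange system, $\nabla b$ is the covariant derivative of $b$ in the metric $M$.
\item A trajectory is \emph{close} to $q_*$ if both its state and its input are uniformly close to the nominal ones, up to a change of time parameter.
\end{itemize}

\section{Motivating Example: Steering an Aircraft on a Fixed Constraint}\label{sec:example}

Consider a spatial version of the aircraft in~\cite{Surov}, with position $p\in\R^3$ and two attitude angles:
\begin{equation}\label{eq:air}
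\ddot p=u_1\begin{pmatrix}-\cos\varphi\sin\psi\\-\sin\varphi\\ \cos\varphi\cos\psi\end{pmatrix}-\begin{pmatrix}0\\0\\1\end{pmatrix},
\qquad\ddot\psi=u_2,\qquad\ddot\varphi=u_3 .
\end{equation}
The thrust may have either sign. Put $\theta=p_1$ and spend all three inputs on the relations
\begin{equation}\label{eq:airvhc}
p_3=-\frac{\theta^2}{2},\qquad
\psi=\frac\pi2-\arctan2\theta,\qquad
\varphi=\arctan\frac{\theta-\frac43\theta^3}{\sqrt{1+4\theta^2}} .
\end{equation}
The first two are those of the tic-toc maneuver. Eliminating $u_1$ gives the reduced dynamics
\begin{equation}\label{eq:airred}
\theta\ddot\theta-\dot\theta^2+1=0,\qquad
\ddot p_2=\left(\theta-\tfrac43\theta^3\right)\ddot\theta .
\end{equation}
Every $C^2$ solution of \eqref{eq:airred} defines a trajectory of \eqref{eq:air}.

\begin{prop}\label{prop:air}
Any two states of $\Gamma$ with $\theta\ne0$ and $|\dot\theta|<1$ are joined by a trajectory of \eqref{eq:air} that satisfies \eqref{eq:airvhc} at all times.
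\end{prop}

\begin{proof}
Each such state lies on a half-wave $\theta=\pm c\sin(t/c)$, $0\le t\le\pi c$, of amplitude $c=|\theta|(1-\dot\theta^2)^{-1/2}$. As in~\cite{Surov}, half-waves with alternating signs and arbitrary amplitudes join into a $C^2$ solution of the first equation. On a half-wave,
\[
\ddot p_2=-\sin^2(t/c)+\tfrac43c^2\sin^4(t/c).
\]
This function is symmetric about the midpoint. Hence the values of $p_2$ and $v=\dot p_2$ at successive zeros of $\theta$ obey
\begin{equation}\label{eq:airmap}
v^+=v+\tfrac\pi2(c^3-c),\qquad p_2^+=p_2+\tfrac\pi2c\,(v+v^+).
\end{equation}
It suffices to join any two states of \eqref{eq:airmap} in a number of steps of prescribed parity.

Amplitudes near $1$ change $v$ by any small amount. So every state can be steered to the line $v=0$. By translation invariance in $p_2$, every state can also be reached from that line. Two steps in which $v$ takes the values $0,\varepsilon,0$ shift $p_2$ by $\pi\varepsilon+O(\varepsilon^2)$, and repeating them gives any shift. Finally, a step with $c=1$ at $v=0$ changes only the parity.
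\end{proof}

Although \eqref{eq:airred} contains no input, the amplitude of the next half-wave controls both passive degrees of freedom. We now describe this mechanism in general.

\section{Singular Constrained Dynamics}\label{sec:singular}

\subsection{Nodes and Saddles}

Suppose that $\det A(q_*(t))$ has a simple zero at $t_s$. Then $A$ has corank one there. If $\ell$ and $v$ are nonzero left and right null vectors, Jacobi's formula gives $\ell\dot Av\neq0$. Define the \emph{exponent}
\begin{equation}\label{eq:kappa}
\kappa=-2+2\,\frac{\ell H(\nabla b)v}{\ell\dot Av}\bigg|_{t=t_s}.
\end{equation}

\begin{defn}
A crossing is \emph{nondegenerate} if it is a simple zero of $\det A(q_*(t))$ and $\kappa\notin\{0,1\}$. It is then a \emph{node} if $\kappa>1$, and a \emph{saddle} if $\kappa<1$.
\end{defn}

The names refer to the $(s,w)$-plane of equation \eqref{eq:BB} below.

To treat perturbations as well, add a force $f(t)\in\R^n$ to the right-hand side of \eqref{eq:sys} and ask that $y=h(q)$ equal a reference $r(t)$. Put $\rho=(r,\dot r,\ddot r,f)$ and assume $\rho\in C^2$. We have
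\[
\ddot y=A(q)u+A_0(x)+dh\,M^{-1}f,\qquad A_0=dh\,a+d^2h(\dot q,\dot q).
\]
We solve $\ddot y=\ddot r$ in the whole state space. The relation $y=r$ then follows from the initial conditions.

Near the crossing there are smooth invertible matrices $U_1(q),U_2(q)$ with $U_1AU_2=\diag(I_{m-1},s(q))$. Choose the sign of $s$ so that $\sigma(x)=ds\,\dot q>0$. Take for $\ell(q)$ the last row of $U_1$, and for $v(q)$ the last column of $U_2$. The equation $\ddot y=\ddot r$ determines the first $m-1$ components of $U_2^{-1}u$ as smooth functions of $(x,\rho)$. Denoting the last component by $w$, we obtain
\begin{equation}\label{eq:dae}
\dot x=F(x,\rho)+g(x)w,\qquad s\,w=N(x,\rho),
\end{equation}
where $F$ is smooth, $g=(0,bv)$ and $N=\ell(\ddot r-A_0-dh\,M^{-1}f)$. At the nominal crossing, $\sigma=\ell\dot Av=\ell(\dot Hb+H\dot b)v$. Therefore
\begin{equation}\label{eq:Ng}
N_xg=-\ell(2\dot H+Ha_{\dot q})bv=\kappa\sigma\neq0 .
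\end{equation}
At that point $g$ is tangent to $\Gamma$, because $Hbv=0$.

We call the part $|s|\le\delta$ of a neighborhood of the crossing a \emph{window}. The signal $\rho$ is measured in $C^2$ on a fixed compact interval that contains the nominal passage in its interior.

\begin{prop}\label{prop:cross}
Let the crossing be nondegenerate and $\delta>0$ small. Consider the solutions of \eqref{eq:dae} close to $q_*$ that enter the window at the state $x_-$ at time $t_-$, where $(x_-,t_-,\rho)$ is near its nominal value.
\begin{enumerate}
\item At a node there is exactly one such solution for each small value of $c=(w-w_*)|_{s=\delta}$. Its incoming half does not depend on $c$. For $\rho=0$, an outgoing half starts at every nearby point of $\{s=N=0\}$, and it is a $C^1$ function of that point and of $c$.
\item At a saddle a solution exists if and only if a certain scalar $C^1$ function $S(x_-,t_-,\rho)$ vanishes, and it is then unique. At the nominal data, the differential of $S$ along $\Gamma\cap\{s=-\delta\}$ is nonzero.
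\end{enumerate}
In both cases $(x,t,w)\in C[-\delta,\delta]$, as a function of $s$, is given by a $C^1$ map defined for all data near the nominal ones.
\end{prop}

\begin{proof}
Use $s$ as the independent variable and put $\mu=\kappa-1$. For $s\ne0$ the function $w=N/s$ is $C^1$. Differentiating $sw=N$ gives
\begin{equation}\label{eq:BB}
x'=\frac{F+gw}{\sigma},\qquad t'=\frac1\sigma,\qquad sw'-\mu w=Q,
\end{equation}
where
\[
Q=\Big(\frac{N_xg}{\sigma}-\kappa\Big)w+\frac{N_xF+N_\rho\dot\rho}{\sigma}.
\]
Conversely, $sw-N$ is constant along every continuous solution of \eqref{eq:BB}. Such a solution satisfies \eqref{eq:dae} exactly when this constant is zero.

For a given continuous $Q$, the continuous solutions of the last equation in \eqref{eq:BB} are
\begin{align*}
w(s)&=w_\pm\Big|\frac s\delta\Big|^\mu+\int_{\pm\delta}^s\Big|\frac s\tau\Big|^\mu Q(\tau)\frac{d\tau}\tau\quad(\pm s>0)&&\text{if }\mu>0,\\
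w(s)&=\int_0^s\Big|\frac s\tau\Big|^\mu Q(\tau)\frac{d\tau}\tau&&\text{if }\mu<0 .
\end{align*}
Here $w_-$ and $w_+$ are arbitrary. In both cases $w(0)=-Q(0)/\mu$, and the integral operator has norm at most $1/|\mu|$ on $C[-\delta,\delta]$.

Combine these formulas with the first two equations of \eqref{eq:BB}, integrated from $-\delta$. The result is a fixed point equation for $((x,t),w)$ in $C[-\delta,\delta]$. It is $C^1$ in the unknowns and the data, since it involves only $\rho$ and $\dot\rho$. By \eqref{eq:Ng}, its derivative in the unknowns at the nominal solution has block norms
\[
\begin{pmatrix}O(\delta)&O(\delta)\\O(1)&O(\delta)\end{pmatrix}.
\]
The square of this operator is $O(\delta)$. The implicit function theorem gives a locally unique solution that is $C^1$ in the data. Its derivative with respect to $x_-$, at the nominal data and with $w_\pm$ fixed, is bounded uniformly in $\delta$.

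At a node, the constant $sw-N$ vanishes exactly when $w_-=-N(x_-,\rho(t_-))/\delta$, and $w_+$ remains free. The same argument on $[-\delta,0]$ and on $[0,\delta]$ proves the assertions about the two halves.

At a saddle, put $S=N(x_-,\rho(t_-))+\delta w(-\delta)$. At the nominal entry point, $g$ differs by $O(\delta)$ from a vector $(0,\xi)$ with $H\xi=0$. This vector is tangent to $\Gamma\cap\{s=-\delta\}$, and the derivative of $S$ along it is $\kappa\sigma+O(\delta)\ne0$.
\end{proof}

For the rest of this section all crossings are assumed nondegenerate. Let there be $n_+$ nodes and $n_-$ saddles per period. We place the time origin at a regular point outside the windows. For an oscillation no shift is needed, since a turning point cannot be a simple zero of $\det A(q_*(t))$.

Let $\Sigma$ be a section transverse to $\Orb$ at $x_*(0)$, with coordinates $(y,\dot y,z)$ centered there. Here $z\in\R^d$ and $d=2k-1$. Between the windows, $\ddot y=\ddot r$ is an ordinary differential equation for $x$. Compose its flow with the maps of Proposition~\ref{prop:cross}. One revolution close to $q_*$ with $y=r$ is then described by
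\begin{equation}\label{eq:return}
z^+=P(z,c,\rho),\qquad 0=S(z,c,\rho)\in\R^{n_-},\qquad c\in\R^{n_+},
\end{equation}
where time is counted from the start of the revolution. The maps $P$, $S$ and the return time are $C^1$. Their derivatives below are taken at the origin.

\subsection{Stabilization on the Constraint}

\begin{thm}\label{thm:stab}
Let all crossings be nondegenerate. Then $q_*$ is stabilizable on the constraint if and only if there are no saddles and
\begin{equation}\label{eq:pbh}
\rank\,(P_z-\lambda I,\ P_c)=d\qquad\text{for all complex }\lambda\text{ with }|\lambda|\ge1 .
\end{equation}
If there are no saddles and $(P_z,P_c)$ is controllable, then any two states of $\Gamma$ sufficiently near $x_*(0)$ are joined by a trajectory in $\Gamma$.
\end{thm}

\begin{proof}
Throughout, $\rho=0$.

\emph{Necessity.} The entry point of a saddle window is regular. The closed-loop solutions starting near it in $\Gamma$ would stay in $\Gamma$, and they would be close to $q_*$ because the feedback is continuous. Thus $S$ would vanish on a neighborhood in $\Gamma\cap\{s=-\delta\}$, contrary to Proposition~\ref{prop:cross}.

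Next, start on $\Sigma\cap\Gamma$ at $z_0=\varepsilon\bar z$. The closed-loop solution gives a sequence with $z_{j+1}=P(z_j,c_j)$. Each component of $c_j$ is a smooth function of the state at the exit of its window, where $w=N/\delta$. Hence $|z_j|+|c_j|\le L\varepsilon e^{-j/L}$ for some $L$. Divide by $\varepsilon$ and let $\varepsilon\to0$ along a diagonal subsequence. We obtain a decaying solution of $z_{j+1}=P_zz_j+P_cc_j$ with the arbitrary initial value $\bar z$. This implies \eqref{eq:pbh}.

\emph{Sufficiency, step 1: selecting the outgoing solutions.} By \eqref{eq:Ng} and $ds\,g=0$, there are coordinates $(s,N,\zeta)$ centered at each node, and $\Gamma\cap\{s=N=0\}$ is a manifold of dimension $2k-2$. By Proposition~\ref{prop:cross}, the state at one crossing and the parameter $c$ determine the state at the next crossing. Linearizing these maps on $\Gamma\cap\{s=N=0\}$ gives a periodic discrete-time system with scalar input.

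Every state of this system can be driven to zero exponentially, with exponentially decaying input: take $c=0$ until $\Sigma$ is reached, and then use \eqref{eq:pbh}. The linear-quadratic regulator with identity weights therefore exists and is a stabilizing periodic state feedback. Extend its gain at each node to a linear function $c=K\zeta_0$ of the coordinate $\zeta_0$ of the crossing point. We call the resulting outgoing solutions \emph{selected}. With this selection, the derivative of the return map on $\Sigma\cap\Gamma$ has spectral radius less than one. If there are no crossings, that statement is \eqref{eq:pbh} itself.

\emph{Step 2: a continuous feedback at a node.} Along the selected solutions, the map $\zeta_0\mapsto\zeta(s)$ is $C^1$-close to the identity for $0\le s\le\delta'$, if $\delta'<\min(\delta,1)$ is small. So there is a continuous function $\hat w(s,\zeta)$, uniformly Lipschitz in $\zeta$, such that $w=\hat w$ and $N=s\hat w$ on these solutions. For $s<0$ put $\hat w(s,\zeta)=\hat w(0,\zeta)$. On $|s|\le\delta'$ define
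\begin{equation}\label{eq:fb}
w=\hat w+\sat_{\bar w(s)}\Big(\frac Ns-\hat w\Big),
\end{equation}
with $w=\hat w$ at $s=0$. Here $\sat_{\bar w}$ truncates to $[-\bar w,\bar w]$. We shall choose $\bar w$ continuous, with $\bar w(0)=0$ and $\bar w>0$ elsewhere. Then \eqref{eq:fb} is continuous.

For $s<0$ let
\[
\bar w(s)=|s|+\max|w(s)-\hat w(0,\zeta(s))| ,
\]
where the maximum is over the solutions of \eqref{eq:dae} with $x_-$ in a small closed ball about the nominal entry point. The relation $-\mu w(0)=Q(0)$ determines $w(0)$ from the crossing point, so $w(0)=\hat w(0,\zeta(0))$. By compactness, $\bar w(s)\to0$ as $s\to0$. The saturation is strictly inactive along these solutions. Thus, up to $s=0$, they are the unique closed-loop solutions with their initial data.

For $s>0$ let $\bar w(s)=s^\nu$, with $\nu$ to be chosen. The selected solutions solve the closed-loop equation. We show that no other solution leaves a point $(0,0,\zeta_0)$. Let $\Delta(s)$ be the distance between such a solution and the selected one. The function $N-s\hat w$ vanishes on the latter, so it is $O(\Delta)$ on the former. Hence, almost everywhere,
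\[
\Delta'\le L\Delta+L\min\{s^\nu,\ \Delta/s\},
\]
with $L$ independent of $\nu$. The first bound in the minimum gives $\Delta=O(s^{\nu+1})$ by Gronwall's inequality. The second shows that $s^{-2L}\Delta$ is nonincreasing. For $\nu=2L$ this function tends to zero at $s=0$, and so $\Delta\equiv0$.

Near every regular point of $\Orb$ in the window, \eqref{eq:fb} gives the smooth law $u=-A^{-1}A_0$. We use that law along the rest of the orbit.

\emph{Step 3: attraction to $\Gamma$.} On one arc outside the windows and away from $\Sigma$, modify the smooth law so that
\[
\ddot y=-\chi(x)(\Lambda^2y+2\Lambda\dot y).
\]
If $\chi(x_*(t))$ is the indicator of a time interval, the monodromy of this linear equation along $x_*$ tends to zero as $\Lambda\to\infty$. Fix a large $\Lambda$, and take a smooth cutoff $\chi$ that approximates the indicator in $L^1$ along $x_*$. The monodromy then has spectral radius less than one.

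The closed-loop return map on $\Sigma$ is single valued and $C^1$, and the corresponding solutions preserve $\Gamma$. Its derivative is block triangular, and both diagonal blocks have spectral radius less than one. States near any other regular point of $\Orb$ are carried to $\Sigma$ by unique solutions that preserve $\Gamma$ and depend on the state in a $C^1$ manner. This proves both items of Definition~\ref{def:stab}.

The forward solution from a nominal crossing point is unique by step 2. For a continuous vector field, uniqueness of one solution implies that all solutions with nearby initial data stay near it on compact time intervals~\cite[Ch.~II]{Hartman}. They therefore reach a small neighborhood of a regular point. Since $\Orb$ is compact, it is asymptotically stable.

\emph{Controllability.} If $(P_z,P_c)$ is controllable, the $d$-fold iterate of \eqref{eq:return} is a submersion in $(c_0,\dots,c_{d-1})$. Any two small values of $z$ are thus joined. Every state of $\Gamma$ near $x_*(0)$ lies on a short regular arc through $\Sigma$, which completes the proof.
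\end{proof}

\subsection{Robust Feasibility}

A crossing must be reached with a velocity satisfying $N=0$. It is asked in~\cite{Surov} whether such a requirement is realistic under uncertainty, and the answer given there is to permit deviations from the constraint. We determine when no deviation is needed, for disturbances known to the planner. Let $\|\rho\|$ denote the $C^2$ norm on $\R$.

\begin{defn}\label{def:robust}
The VHC is \emph{robustly feasible} along $q_*$ if there is a constant $L$ with the following property. Whenever $\|\rho\|$ is small enough, the system with the force $f$ has a trajectory on $t\ge0$ such that $h(q(t))=r(t)$, $|x(0)-x_*(0)|\le L\|\rho\|$, and $(x(t),u(t))$ stays within $L\|\rho\|$ of the closed curve traced by $(x_*,u_*)$.
\end{defn}

\begin{thm}\label{thm:robust}
Let all crossings be nondegenerate. The VHC is robustly feasible if and only if the $(d+n_-)\times(d+n_+)$ matrix
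\[
\Pi(\lambda)=\begin{pmatrix}P_z-\lambda I&P_c\\S_z&S_c\end{pmatrix}
\]
has full row rank for all $|\lambda|=1$. In particular, $n_+\ge n_-$ is necessary.

If $q_*$ is stabilizable on the constraint, then the VHC is robustly feasible with arbitrarily short preview: for every $\tau>0$, the input $u(t)$ can be generated from the values of $\rho$ up to time $t+\tau$. The constants depend on $\tau$.
\end{thm}

\begin{proof}
\emph{Sufficiency.} The right inverse $\Pi^*(\Pi\Pi^*)^{-1}$ is smooth on the unit circle and has real, absolutely summable Fourier coefficients. Consider the operator
\[
(z_j,c_j)_{j\ge0}\mapsto(P_zz_j+P_cc_j-z_{j+1},\ S_zz_j+S_cc_j)_{j\ge0}
\]
on bounded sequences. It has a bounded right inverse $\mathcal R$: extend the data by zero to $j<0$, convolve with the Fourier coefficients, and restrict to $j\ge0$.

Given a small sequence $(z_j,c_j)$, put $t_0=0$ and define $t_{j+1}-t_j$ as the return time for the data $(z_j,c_j,\rho(t_j+\cdot))$. Let $\mathcal N_j$ be the value of $(P,S)$ on these data minus its linear part in $(z_j,c_j)$. A fixed point of $-\mathcal R\mathcal N$ solves \eqref{eq:return} for every $j$. Near the origin,
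\[
|\mathcal N_j|\le\frac{|(z_j,c_j)|}{2\|\mathcal R\|}+L_1\|\rho\|
\]
for some $L_1$. For small $\|\rho\|$, the map $-\mathcal R\mathcal N$ therefore preserves the ball of radius $2L_1\|\mathcal R\|\,\|\rho\|$ in the supremum norm.

This ball is convex and compact in the product topology. The map is continuous in that topology, because each $\mathcal N_j$ depends continuously on finitely many entries and the convolution kernel is summable. The Schauder--Tychonoff theorem gives a fixed point. The revolutions join with continuous input, since they meet at regular points. The required bounds follow from Proposition~\ref{prop:cross}.

\emph{Necessity.} Take $r=0$. We first show that $(P_f,S_f)$ maps onto $\R^{d+n_-}$, even when $f$ is smooth and supported in $(0,T)$ outside the windows. On a regular arc, a force with $M^{-1}f\in\ker dh$ changes the acceleration by $M^{-1}f$ and leaves $\ddot y$ unchanged. The motion on $\Gamma$ is thus fully actuated by $f$, and any variation tangent to $\Gamma$ can be produced at the end of the arc. By Proposition~\ref{prop:cross}, a force just before a saddle changes the corresponding component of $S$, and it does not affect the earlier components. A force on the last arc changes $P$ arbitrarily and does not affect $S$. This triangular structure gives surjectivity.

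Suppose that $(\omega_1,\omega_2)\Pi(\lambda)=0$ for a nonzero complex row and some $|\lambda|=1$. Choose a real force $f_0$ as above with $e=\omega_1P_ff_0+\omega_2S_ff_0\ne0$. For a fixed $J$, apply
\[
f(t)=\varepsilon\sum_{j=1}^J\mathrm{Re}(\lambda^j)\,f_0(t-jT).
\]
Robust feasibility gives $|z_j|+|c_j|\le L\varepsilon$, with $L$ independent of $J$. The visits to $\Sigma$ occur at times $t_j$ that tend to $jT$ as $\varepsilon\to0$. By \eqref{eq:return},
\[
\omega_1z_{j+1}=\lambda\,\omega_1z_j+\varepsilon e\,\mathrm{Re}(\lambda^j)+o(\varepsilon),\qquad1\le j\le J .
\]
Multiply by $\lambda^{-j}/\varepsilon$, sum over $j$, and let $\varepsilon\to0$. We find
\[
|e|\sum_{j=1}^J(\mathrm{Re}\,\lambda^j)^2\le|e|\,\Big|\sum_{j=1}^J\lambda^{-j}\,\mathrm{Re}\,\lambda^j\Big|\le2L|\omega_1| .
\]
The left-hand side is unbounded in $J$, a contradiction.

\emph{Preview.} Choose the windows so short that each passage lasts less than $\tau/2$. By Theorem~\ref{thm:stab} there are no saddles, and $P_z+P_cK$ has spectral radius less than one for some $K$. Put $z_0=0$ and $c_j=Kz_j$. In a suitable norm, $|z_{j+1}|\le\lambda_0|z_j|+L\|\rho\|$ near the origin, with $\lambda_0<1$. Hence $z_j=O(\|\rho\|)$. Outside the windows, the input depends only on the current state and on $\rho(t)$. Inside a window, it depends on the entry data, on $c_j$, and on $\rho$ during that passage.
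\end{proof}

\begin{cor}\label{cor:regular}
An oscillation on a regular VHC is not stabilizable on the constraint, and the VHC is not robustly feasible along it.
\end{cor}

\begin{proof}
We use a standard property of reversible systems~\cite{Devaney}. The section $\Sigma=\{\ddot q_*(0)^\top\dot q=0\}$ is invariant under $(q,\dot q)\mapsto(q,-\dot q)$. This involution conjugates the return map on $\Sigma\cap\Gamma$ to its inverse. So $P_z$ is similar to $P_z^{-1}$. Since $d$ is odd, $P_z$ has an eigenvalue $\pm1$, and both rank conditions fail.
\end{proof}

\section{Existence of Stabilizing Constraints}\label{sec:exist}

For $k\ge2$ the path does not determine the constraint, and crossings can be introduced deliberately. We say that an oscillation is \emph{nowhere tangent to the actuated directions} if $\dot q_*\notin\im b$ on $(0,T/2)$ and $\ddot q_*\notin\im b$ at the two turning points. For $k\ge2$, tangency is a condition of codimension at least two on a direction, so a curve in general position avoids it.

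\begin{thm}\label{thm:main}
Let the system \eqref{eq:sys} be analytic, and let $q_*$ be an analytic oscillation that is nowhere tangent to the actuated directions. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $q_*$ is stabilizable on some VHC whose regular times are dense.
\item[(ii)] The transverse linearization along $q_*$ is controllable, and the \emph{twist condition}
\begin{equation}\label{eq:twist}
\im\nabla b\not\subset\im b+\R\dot q_*
\end{equation}
holds at some time.
\item[(iii)] There is a VHC for $q_*$ whose crossings are all nodes and for which $\rank P_c=2k-1$.
\end{enumerate}
On the VHC in (iii), the oscillation is stabilizable, and any two states of $\Gamma$ sufficiently near $x_*(0)$ are joined within $\Gamma$. This VHC is robustly feasible with arbitrarily short preview.
\end{thm}

No nondegeneracy is assumed in (i).

\begin{proof}
The implication (iii)$\Rightarrow$(i) and the final assertions follow from Theorems~\ref{thm:stab} and~\ref{thm:robust}. For the other implications we use a normal form of Byrnes--Isidori type~\cite{Isidori}.

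\emph{Normal form.} Near $t=0$, the even function $q_*$ is an analytic function of $t^2$ with nonzero derivative. The analogous statement holds at $T/2$. The path therefore lies in an embedded analytic arc $\phi(\theta)$ with $\phi'\notin\im b$. Choose analytic matrices $H_0\in\R^{m\times n}$ and $Y\in\R^{k\times n}$ along this arc such that
\[
H_0\phi'=0,\qquad H_0b=I,\qquad Yb=0,\qquad\rank Y=k .
\]
As functions of time they are even and $T$-periodic.

The variational equation along $q_*$ is
\[
\ddot\xi=a_{\dot q}\dot\xi+(a+bu_*)_q\,\xi+b\,\delta u .
\]
In this proof we put
\[
y=H_0\xi,\qquad\eta_1=Y\xi,\qquad\eta_2=\dot\eta_1+2Y(\nabla b)y,\qquad\eta=(\eta_1,\eta_2)\in\R^{2k}.
\]
Then $\xi=by+J\eta_1$ for an analytic matrix $J$, and $(y,\dot y,\eta)$ are linear coordinates for $(\xi,\dot\xi)$. The input $\delta u$ assigns $\ddot y$ freely and does not occur in $\ddot\eta_1$. The coefficient of $\dot y$ in $\ddot\eta_1$ is $(2\dot Y+Ya_{\dot q})b=-2Y\nabla b$, so $\dot y$ cancels from $\dot\eta_2$. Consequently,
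\begin{equation}\label{eq:nf}
\dot\eta=Z(t)\eta+E(t)y,\qquad E=\begin{pmatrix}-2Y\nabla b\\ *\end{pmatrix},
\end{equation}
with analytic periodic coefficients. The time shift $\xi=\dot q_*$ has $y=0$ and gives a nonvanishing periodic solution $\eta_*$ of $\dot\eta=Z\eta$. With $D=\diag(I_k,-I_k)$, time reversal yields
\begin{equation}\label{eq:rev}
Z(-t)=-DZ(t)D,\qquad E(-t)=-DE(t),\qquad\eta_*(-t)=-D\eta_*(t).
\end{equation}

Up to feedback, the transverse linearization is \eqref{eq:nf} modulo $\eta_*$, with $y$ driven by double integrators. By the adjoint test it is controllable if and only if the space of row solutions
\[
\Psi=\{\psi:\ \dot\psi=-\psi Z,\ \ \psi E\equiv0,\ \ \psi\eta_*=0\}
\]
is zero. By analyticity, it suffices here to require $\psi E=0$ on any one open interval.

\emph{(ii)$\Rightarrow$(iii), step 1: the constraint.} At the turning points $\nabla b=0$. By symmetry, \eqref{eq:twist} thus holds somewhere in $(T/2,T)$. On an open interval $\mathcal I\subset(T/2,T)$ there is a smooth row $\omega(t)$ with
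\[
\omega b=0,\qquad\omega\dot q_*=0,\qquad\omega\nabla b\ne0 .
\]
Since $\omega$ is a combination of the rows of $Y$, we have $\omega\xi=\Omega\eta$ for a row $\Omega(t)$ with $\Omega E=-2\omega\nabla b\ne0$.

Let $\Phi$ be the transition matrix of $Z$. Because $\Psi=0$, there are times $t_1,\dots,t_d\in\mathcal I$ and unit vectors $v_1,\dots,v_d\in\R^m$ such that
\begin{equation}\label{eq:basis}
\eta_*(T),\quad\Phi(T,t_1)E(t_1)v_1,\quad\dots,\quad\Phi(T,t_d)E(t_d)v_d
\end{equation}
is a basis of $\R^{2k}$. After a small perturbation, the $t_j$ are distinct and $\Omega(t_j)E(t_j)v_j\ne0$. Rescale $\omega$ near each $t_j$ so that $\Omega Ev_j\equiv1$ there.

Fix a smooth function $s_0$ that equals $1$ outside $(-1,1)$ and $-1$ at the origin, is monotone on $[-1,0]$ and on $[0,1]$, and has two zeros, both simple. On $\mathcal I_j=[t_j-\varepsilon,t_j+\varepsilon]$ put $s(t)=s_0((t-t_j)/\varepsilon)$ and
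\begin{equation}\label{eq:H}
H=H_0+v_j\big[(s-1)v_j^\top H_0-4\dot s\,\omega\big].
\end{equation}
On the rest of the arc put $H=H_0$. This defines a smooth matrix $H(\theta)$ with $H\phi'=0$.

Its rank is $m$. Indeed, $H$ agrees with $H_0$ in the output directions orthogonal to $v_j$, while $v_j^\top H=s\,v_j^\top H_0-4\dot s\,\omega$. The row $\omega$ is independent of the rows of $H_0$, and $(s,\dot s)\ne(0,0)$. With a smooth retraction $\theta(q)$ onto the arc, define
\begin{equation}\label{eq:h}
h(q)=H(\theta(q))\,\big(q-\phi(\theta(q))\big).
\end{equation}
Then $dh=H$ along the path, so $h$ is a VHC for $q_*$.

On $\mathcal I_j$ we have $A=I+(s-1)v_jv_j^\top$ and $\det A=s$. At a zero of $s$, take $\ell=v_j^\top$ and $v=v_j$. Then
\[
\ell\dot Av=\dot s,\qquad\ell H(\nabla b)v=-4\dot s\,\omega(\nabla b)v_j=2\dot s,
\]
so $\kappa=2$. Both expressions change sign under time reversal. The mirror crossings in $(0,T/2)$ therefore have the same exponent, and all crossings are nodes.

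\emph{Step 2: the rank of $P_c$.} Take the windows of Proposition~\ref{prop:cross} inside the intervals $\mathcal I_j$ and their mirror images. The constrained trajectories are $C^1$ jointly in $t$ and $c$. Their derivatives with respect to $c$ are thus continuous in $t$. At regular times these derivatives solve the variational equation with $H\xi=0$. On $\mathcal I_j$ this means $y=4(\dot s/s)v_j\Omega\eta$, that is,
\[
\dot\eta=Z\eta+4\frac{\dot s}{s}Ev_j\,\Omega\eta .
\]
Put $\eta_\parallel=\Omega\eta$ and $\eta_\perp=\eta-Ev_j\eta_\parallel$. Since $\Omega Ev_j=1$,
\begin{equation}\label{eq:split}
\dot\eta_\parallel=4\frac{\dot s}s\eta_\parallel+O(|\eta|),\qquad\dot\eta_\perp=O(|\eta|),
\end{equation}
uniformly in $\varepsilon$.

The zeros of $s$ cut $\mathcal I_j$ into three parts. Each contains one of the points $\bar t\in\{t_j-\varepsilon,t_j,t_j+\varepsilon\}$, where $|s|=1$. On that part,
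\[
\eta_\parallel(t)=s(t)^4\eta_\parallel(\bar t)+\int_{\bar t}^t\Big(\frac{s(t)}{s(\tau)}\Big)^4O(|\eta(\tau)|)\,d\tau .
\]
The kernel is at most $1$ by monotonicity. Together with \eqref{eq:split}, this gives for small $\varepsilon$
\begin{equation}\label{eq:apriori}
\max_{\mathcal I_j}|\eta|\le L\big(|\eta(t_j-\varepsilon)|+|\eta_\parallel(t_j)|+|\eta_\parallel(t_j+\varepsilon)|\big),
\end{equation}
with $L$ independent of $\varepsilon$.

Consider the variations generated by the parameters of the two nodes in $\mathcal I_j$. They vanish at $t_j-\varepsilon$. Their $\eta$-components are linearly independent on $\mathcal I_j$, because $\eta$ determines the variation at regular times and each parameter is read from the state at the exit of its window. By \eqref{eq:apriori}, the linear map from these two parameters to $(\eta_\parallel(t_j),\eta_\parallel(t_j+\varepsilon))$ is injective. It is therefore bijective.

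For any incoming variation and any $e_j\in\R$, we can thus arrange
\[
\eta_\parallel(t_j)=0,\qquad\eta_\parallel(t_j+\varepsilon)=\eta_\parallel(t_j-\varepsilon)+e_j .
\]
By \eqref{eq:split} and \eqref{eq:apriori},
\[
\eta(t_j+\varepsilon)=\eta(t_j-\varepsilon)+e_jE(t_j)v_j+O(\varepsilon)\big(|\eta(t_j-\varepsilon)|+|e_j|\big).
\]
Leave the parameters in $(0,T/2)$ unchanged. In the second half period $\dot\eta=Z\eta$ outside the intervals $\mathcal I_j$, and hence
\[
\eta(T)=\sum_{j=1}^de_j\,\Phi(T,t_j)E(t_j)v_j+O(\varepsilon|e|).
\]
The variation of $z^+$ is identified with $\eta(T)$ modulo $\eta_*(T)$. By \eqref{eq:basis}, $\rank P_c=d$ for small $\varepsilon$.

\emph{(i)$\Rightarrow$(ii), step 1: limiting variations.} Now let $h$ be a VHC as in (i), and let $t_0$ be a regular time. At regular times $H\xi=0$ is equivalent to
\begin{equation}\label{eq:K}
y=K\eta_1,\qquad K=-A^{-1}HJ .
\end{equation}
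Differentiating this relation also expresses $\dot y$ through $\eta$. So $\eta$ is a linear coordinate on the tangent space to $\Gamma$ at $x_*(t_0)$.

Take a curve $x_\varepsilon(t_0)$ in $\Gamma$ through $x_*(t_0)$ with any prescribed tangent, and let $x_\varepsilon(t)$ be closed-loop solutions with these initial values. The vector $\dot x_*$ never belongs to $\{0\}\times\im b$. Hence there is a smooth phase function $\vartheta$ near $\Orb$ such that $\vartheta(x_*(t))=t\bmod T$ and $d\vartheta$ annihilates $\{0\}\times\im b$ along $\Orb$. For bounded inputs, $\dot\vartheta=1+O(\dist(x,\Orb))$. Definition~\ref{def:stab} now gives $x_\varepsilon(t)-x_*(t)=O(\varepsilon)$, uniformly for $t\ge t_0$. By continuity of the feedback, $u_\varepsilon\to u_*$ uniformly.

It follows that $\xi_\varepsilon=(q_\varepsilon-q_*)/\varepsilon$ solves the variational equation with input $(u_\varepsilon-u_*)/\varepsilon$, up to an error $o(1)$. This input may be unbounded as $\varepsilon\to0$, but it does not enter \eqref{eq:nf}. The corresponding functions $y_\varepsilon$ and $\eta_\varepsilon$ are uniformly bounded and uniformly Lipschitz. A subsequence converges on compact intervals to a solution of \eqref{eq:nf} with $\eta\in C^1$. This limit satisfies \eqref{eq:K} at regular times. Moreover,
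\begin{equation}\label{eq:decay}
\sup_{t\ge t_0}|\eta(t)|<\infty,\qquad\dist(\eta(t),\R\eta_*(t))\le Le^{-(t-t_0)/L}.
\end{equation}
Its initial value $\eta(t_0)$ is arbitrary.

\emph{Step 2: controllability.} For $\psi\in\Psi$ the product $\psi\eta$ is constant. If $\psi\ne0$, choose $\eta(t_0)$ so that this constant is nonzero. By \eqref{eq:decay} and $\psi\eta_*=0$, the row $\psi(t)$ grows exponentially. Thus all eigenvalues of the period shift on $\Psi$ lie outside the closed unit disk. By \eqref{eq:rev}, however, the map $\psi(t)\mapsto\psi(-t)D$ preserves $\Psi$ and conjugates the shift to its inverse. Therefore $\Psi=0$.

\emph{Step 3: twist.} Suppose that \eqref{eq:twist} fails at all times. The vector $\xi=\dot q_*$ satisfies $H\xi=0$ and $H_0\xi=0$, so $KY\dot q_*=0$ by \eqref{eq:K}. Together with $Yb=0$, this gives $KY\nabla b=0$.

Take $2k$ limiting variations with independent initial values, and let $W(t)$ be their determinant. At regular times, Liouville's formula gives
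\[
\dot W=\big(\tr Z-2\tr(KY\nabla b)\big)W=(\tr Z)W .
\]
Since $W\in C^1$ and the regular times are dense, $\dot W=(\tr Z)W$ holds for all $t\ge t_0$. By \eqref{eq:rev}, $\tr Z$ is odd and periodic. Hence $W$ is periodic and nonzero. But $W\to0$ by \eqref{eq:decay}. This contradiction proves the twist condition.
\end{proof}

\begin{rem}\label{rem:twist}
The twist condition fails when $M$ and $B$ are constant and $C=0$. On the other hand, $\nabla b=\nabla_{\dot q}b$ is linear in the velocity. Let $k\ge2$, and suppose that $\im\nabla_{\xi}b\not\subset\im b$ for some $\xi\in\im b$ at a given configuration. Then \eqref{eq:twist} holds there for almost every velocity.

To see this, denote classes modulo $\im b$ by brackets. If the claim were false, the polynomial $[\nabla_{\dot q}b_i]\wedge[\dot q]$ would vanish identically for each column $b_i$. Replacing $\dot q$ by $\dot q+\xi$ would give $[\nabla_\xi b_i]\wedge[\dot q]=0$ for all $\dot q$. As $k\ge2$, this forces $[\nabla_\xi b_i]=0$.
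\end{rem}

\section{Examples: One and Two Degrees of Underactuation}\label{sec:apps}

For $k=1$ the constraint is a smooth embedded curve $q=\phi(\theta)$. Multiplying \eqref{eq:sys} by a nonvanishing left annihilator $B_\perp$ of $B$ gives the reduced dynamics $\alpha\ddot\theta+\beta\dot\theta^2+\gamma=0$, where $\alpha=B_\perp M\phi'$~\cite{Shiriaev}. Both $\alpha$ and $\det A$ are nonvanishing multiples of $\det(b,\phi')$.

At a simple zero, normalize $bv=\dot q_*$ and $\ell H=B_\perp M$. Differentiating the identities $H\dot q_*=0$, $B_\perp Mb=0$ and $B_\perp M\dot q_*=\alpha\dot\theta$ gives
\[
\ell\dot Av=-\alpha'\dot\theta^2,\qquad\ell H(\nabla b)v=(\beta-\alpha')\dot\theta^2,\qquad\kappa=-2\beta/\alpha' .
\]

\begin{cor}\label{cor:one}
Let $k=1$ and let all crossings be nondegenerate. An oscillation is stabilizable on its constraint if and only if it has at least one crossing and $\beta/\alpha'<-1/2$ at every crossing. In that case the VHC is robustly feasible.
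\end{cor}

\begin{proof}
Necessity follows from Theorem~\ref{thm:stab} and Corollary~\ref{cor:regular}. Conversely, the parameter of the last node changes $N$ at the exit of its window, and the flow from there to $\Sigma$ is regular. So $P_c\ne0$. Since $d=1$, Theorems~\ref{thm:stab} and~\ref{thm:robust} apply.
\end{proof}

The inequality $\beta/\alpha'<-1/2$ is the one under which singular oscillations are constructed in~\cite{SurovGusev} and~\cite[Theorem~1]{Surov}. For smooth systems and smooth embedded curves, all these oscillations can therefore be stabilized without leaving the path. This includes the tic-toc maneuver, for which $\kappa=2$.

Return now to the aircraft \eqref{eq:air}, where $k=2$. The constraint \eqref{eq:airvhc} contains the periodic trajectory
\[
\theta=\sin t,\qquad p_2=\tfrac1{24}\cos2t-\tfrac1{96}\cos4t ,
\]
which is an oscillation after a time shift. Here $\det A=\theta\cos\varphi\sin\psi$, and both crossings are nodes with $\kappa=2$. The linearization of \eqref{eq:airmap} at $v=0$, $c=1$ is
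\[
\delta p_2^+=\delta p_2+\pi\,\delta v+\tfrac{\pi^2}2\,\delta c,\qquad\delta v^+=\delta v+\pi\,\delta c .
\]
This pair is controllable. The section $\Sigma\cap\Gamma$ has the current amplitude as a third coordinate, which only delays the input by one step. Hence $(P_z,P_c)$ is controllable, and Theorems~\ref{thm:stab} and~\ref{thm:robust} apply.

Theorem~\ref{thm:main} also covers flight with positive thrust. Take $p_*=(\cos t,\frac12\cos^2t,0)$. The thrust vector $\ddot p_*+(0,0,1)$ has a positive vertical component and determines analytic angles in $(-\pi/2,\pi/2)$. The path of $p_*$ is horizontal, so the oscillation is nowhere tangent to the actuated directions. Its linearization is controllable, because variations of $u_1,\psi,\varphi$ produce an arbitrary variation of $\ddot p$. Since $\nabla b=\dot b$, the twist condition holds wherever the determinant
\[
\det\big(\dot p_*,\ \dddot p_*,\ \ddot p_*+(0,0,1)\big)=-\tfrac32\sin t\,\sin2t
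\]
is nonzero. Thus \eqref{eq:h} gives a constraint on which this flight is stabilizable.

\section{Discussion on VHC Feasibility}\label{sec:disc}

Two notions of feasibility are compared in~\cite{Surov}: controlled invariance of $\Gamma$, and the existence of one trajectory in $\Gamma$. Neither decides whether a constraint can be maintained under perturbations.

A nondegenerate crossing always destroys controlled invariance. By \eqref{eq:Ng}, there are nearby points of $\Gamma$ with $s=0$ and $N\ne0$, and \eqref{eq:dae} has no solution at them. Now consider an oscillation that satisfies the conditions of Theorem~\ref{thm:main}. Formula \eqref{eq:h} with $H=H_0$ gives a VHC that is controlled invariant near the path. By Corollary~\ref{cor:regular}, it is not robustly feasible and cannot support stabilization. Changing it along $2k-1$ arbitrarily short arcs, as in \eqref{eq:H}, destroys controlled invariance and supplies both properties.

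The existence of one trajectory is also insufficient, and a singularity is not always an advantage. A single saddle excludes stabilization on the constraint, and an excess of saddles over nodes excludes robust feasibility.

Without crossings, the condition in Theorem~\ref{thm:robust} says that the orbit is hyperbolic for the zero dynamics. This is the orbital counterpart of the hypothesis used in stable inversion~\cite{Devasia}. With crossings, the matrix $\Pi(\lambda)$ need not be square, although the system has equally many inputs and outputs. Near an equilibrium of an analytic system with one input and one output, asymptotic tracking of an open set of references by an analytic compensator requires a relative degree and the minimum phase property~\cite{Grizzle}. Theorem~\ref{thm:robust} gives exact tracking with short preview and without a relative degree. It does so by working along a periodic orbit and using the non-unique solutions at nodes.

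\section{Concluding Remarks}\label{sec:concl}

At a node, the constrained dynamics lose one coordinate of the incoming state and accept one free parameter. Repeated nodes make the motion on a fixed constraint a discrete-time control system. For nondegenerate crossings, this system decides both stabilizability on the constraint and robust feasibility. For analytic oscillations nowhere tangent to the actuated directions, a stabilizing constraint with dense regular times exists exactly when the transverse linearization is controllable and the twist condition holds.

Apart from Proposition~\ref{prop:air}, the results are local, and we have not estimated the neighborhoods or the required inputs. The feedback cannot be Lipschitz at a node, because distinct constrained solutions merge there. Its sensitivity to measurement noise, and the criteria for a given VHC with degenerate crossings, remain to be studied.

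\begin{thebibliography}{99}

\bibitem{Surov} M.~Surov, ``Virtual holonomic constraints in motion planning: Revisiting feasibility and limitations,'' arXiv:2505.07983, 2025.

\bibitem{SurovGusev} M.~Surov, S.~Gusev, and A.~Shiriaev, ``New results on trajectory planning for underactuated mechanical systems with singularities in dynamics of a motion generator,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018.

\bibitem{Shiriaev} A.~Shiriaev, J.~W. Perram, and C.~Canudas-de-Wit, ``Constructive tool for orbital stabilization of underactuated nonlinear systems: Virtual constraints approach,'' \emph{IEEE Trans. Automat. Control}, vol.~50, 2005.

\bibitem{Maggiore} M.~Maggiore and L.~Consolini, ``Virtual holonomic constraints for Euler--Lagrange systems,'' \emph{IEEE Trans. Automat. Control}, vol.~58, 2013.

\bibitem{Mohammadi} A.~Mohammadi, M.~Maggiore, and L.~Consolini, ``Dynamic virtual holonomic constraints for stabilization of closed orbits in underactuated mechanical systems,'' \emph{Automatica}, vol.~94, 2018; arXiv:1702.03948.

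\bibitem{Kant} N.~Kant and R.~Mukherjee, ``Orbital stabilization of underactuated systems using virtual holonomic constraints and impulse controlled Poincar\'e maps,'' arXiv:2005.00960, 2020.

\bibitem{Westervelt} E.~R. Westervelt, J.~W. Grizzle, and D.~E. Koditschek, ``Hybrid zero dynamics of planar biped walkers,'' \emph{IEEE Trans. Automat. Control}, vol.~48, 2003.

\bibitem{Hirschorn} R.~Hirschorn and J.~Davis, ``Output tracking for nonlinear systems with singular points,'' \emph{SIAM J. Control Optim.}, vol.~25, 1987.

\bibitem{Crouch} P.~E. Crouch, I.~Ighneiwa, and F.~Lamnabhi-Lagarrigue, ``On the singular tracking problem,'' \emph{Math. Control Signals Systems}, vol.~4, pp.~341--362, 1991.

\bibitem{Tomlin} C.~J. Tomlin and S.~S. Sastry, ``Switching through singularities,'' \emph{Systems Control Lett.}, vol.~35, 1998.

\bibitem{Borisevich} A.~Borisevich, ``Tracking through decoupling singularities: A singularity-robust homotopy-continuation extension of feedback linearization,'' arXiv:2607.10436, 2026.

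\bibitem{Hartman} P.~Hartman, \emph{Ordinary Differential Equations}. Wiley, 1964.

\bibitem{Devaney} R.~L. Devaney, ``Reversible diffeomorphisms and flows,'' \emph{Trans. Amer. Math. Soc.}, vol.~218, 1976.

\bibitem{Isidori} A.~Isidori, \emph{Nonlinear Control Systems}, 3rd~ed. Springer, 1995.

\bibitem{Devasia} S.~Devasia, D.~Chen, and B.~Paden, ``Nonlinear inversion-based output tracking,'' \emph{IEEE Trans. Automat. Control}, vol.~41, 1996.

\bibitem{Grizzle} J.~W. Grizzle, M.~D. Di~Benedetto, and F.~Lamnabhi-Lagarrigue, ``Necessary conditions for asymptotic tracking in nonlinear systems,'' \emph{IEEE Trans. Automat. Control}, vol.~39, 1994.

\end{thebibliography}
\end{document}
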